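\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ct}{C_\tau}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Stability Bounds for the Cross-Kernel Margin of Quantum Kernel Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The cross-kernel margin of Govender and Sinayskiy measures the robustness of a Quantum Kernel-Assisted Support Vector Machine (QSVM) by evaluating a noisy dual solution in the ideal feature space. Their stability bound needs both dual solutions and diverges as the ridge parameter vanishes. We determine the worst-case behaviour of this margin \emph{a priori}, with or without a ridge. For general kernel perturbations, we give upper and lower bounds that agree up to an absolute constant for every sample size, box constraint, ridge parameter and perturbation size. For relative perturbations, we find the exact range of the ratio of the cross-kernel and ideal margins. This gives the exact range under one layer of local depolarising noise, which is independent of the sample size. For $L\ge2$ noisy layers on $N\ge2$ qubits, we again obtain matching bounds. They show that, for fixed regularisation and $m$ samples, the tolerable error rate is of order $1/(NL\sqrt m)$. Finally, we prove that for a standard two-layer encoding the ratio of the margins can tend to zero at every positive error rate.
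\end{abstract}

\section{Introduction}

Quantum kernel methods use a quantum device to estimate a Gram matrix and leave the training to a classical Support Vector Machine (SVM) \cite{havlicek,schuld}. In the Noisy Intermediate-Scale Quantum (NISQ) era \cite{preskill}, the matrix that reaches the SVM differs from the intended one. It is therefore important to know how far noise can move the trained classifier.

Govender and Sinayskiy \cite{gs} proposed the \emph{cross-kernel margin} $\gamma_\times$ for this purpose. It is obtained by training with the perturbed kernel and measuring the resulting weight vector with the ideal kernel. Their main result bounds $|\gamma_\times^{-2}-\gamma_0^{-2}|$, where $\gamma_0$ is the ideal margin, for the SVM dual with a ridge parameter $\tau>0$. The bound is proportional to $1/\tau$ and can be evaluated only after both problems have been solved. In their hardware and simulator experiments it exceeds the observed deviation by factors of roughly $30$ to $60$, and they regard its \emph{a priori} form as too loose for numerical use.

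In this work, we replace this bound with optimal ones. All of them hold for $\tau\ge0$, and each is accompanied by training sets that show it cannot be improved.

\begin{itemize}
\item For a perturbation of given spectral norm, Theorem~\ref{thm:add} determines the largest deviation up to an absolute constant. For small perturbations, it replaces $1/\tau$ by $1/\sqrt\tau$ and removes a factor of the kernel norm, which typically grows linearly with the sample size.
\item For a perturbation that is small relative to the kernel, Theorem~\ref{thm:rel} gives the exact range of $\gamma_\times/\gamma_0$. Theorem~\ref{thm:one} deduces the exact range under one layer of local depolarising noise.
\item For several noisy layers, where \cite{gs} gives no closed form, Theorem~\ref{thm:multi} determines the largest deviation up to an absolute constant. Proposition~\ref{prop:iqp} shows that the growth with the sample size already occurs for two layers of Instantaneous Quantum Polynomial-time (IQP) encoding.
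\end{itemize}

Section~\ref{sec:lit} reviews earlier bounds, and Section~\ref{sec:prelim} fixes the setting. The results are stated and the upper bounds derived in Section~\ref{sec:main}. Section~\ref{sec:num} evaluates them for two qubits, and Section~\ref{sec:concl} concludes. The extremal constructions are given in the appendices.

\section{Literature Review}\label{sec:lit}

Perturbation bounds for strongly convex quadratic programs go back to Daniel \cite{daniel}. Liu et al.\ \cite{liu} and Gentinetta et al.\ \cite{gentinetta} applied them to QSVMs with shot noise, and the bound of \cite{gs} is of the same type. These arguments first control the dual vector in the Euclidean norm, which costs a factor $1/\tau$.

Without a ridge, Cortes et al.\ \cite{cortes} and K\"ohler and Christmann \cite{kohler} bounded the change in the SVM decision function by fractional powers of the kernel error. More recently, Do and Nguyen \cite{do} bounded the excess dual objective linearly in the spectral error, and controlled the dual solution under a quadratic-growth assumption. A standard convexity argument turns their objective bound into the case $\tau=0$ of Theorem~\ref{thm:add}(i), up to a constant. Miroszewski \cite{miro} studied the first-order sensitivity of the margin when the active set does not change. We need neither quadratic growth nor a fixed active set. We are not aware of earlier matching lower bounds for the cross-kernel margin.

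Relative perturbations have been studied in connection with random projections \cite{paul,pilanci}. The closest result is that of Zhang et al.\ \cite{zhang}, whose recovered solution is the cross-kernel weight vector of this paper. We borrow their idea of comparing the two solutions in feature space. For a relative kernel error $r<1/2$, their argument gives
\begin{equation}\label{eq:zhang}
1-r\le\frac{\gamma_\times}{\gamma_0}\le\frac{1-r}{1-2r}.
\end{equation}
The left inequality already yields the lower endpoint of Theorem~\ref{thm:rel} when $a+b\le2$. The remaining endpoints, and the optimality of all of them, are our contribution. For example, for a perturbation that only shrinks the kernel, the right side of \eqref{eq:zhang} diverges as $r\to1/2$, whereas the true supremum of the ratio at $r=1/2$ is $\sqrt{8/7}$.

The effect of depolarising noise on quantum kernels has been analysed through generalisation bounds \cite{wang} and kernel concentration \cite{thanasilp}. Xu et al.\ \cite{xu} note that the global channel only rescales the box constraint of the SVM. The local channel damps different Pauli components at different rates, so it requires a different treatment.

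\section{Preliminaries}\label{sec:prelim}

\subsection{SVM Theory}

Consider $m$ samples with labels $y_i\in\{-1,1\}$, and let $Y=\mathrm{diag}(y)$. For a positive semidefinite (PSD) kernel matrix $K$, a box constraint $C>0$ and a ridge parameter $\tau\ge0$, the dual problem is
\begin{equation}\label{eq:dual}
\min_{\alpha\in\mathcal A}\ \tfrac12\alpha^T(YKY+\tau I)\alpha-\one^T\alpha,
\qquad \mathcal A=\{\alpha\in[0,C]^m: y^T\alpha=0\}.
\end{equation}
Let $\alpha$ solve \eqref{eq:dual}, and let $\tilde\alpha$ solve it with a perturbed PSD matrix $\tilde K=K+\Delta K$. If $\tau=0$, the solutions need not be unique. Our upper bounds then hold for every choice, and our lower bounds for the solutions we exhibit.

Put $z=Y\alpha$, $\tilde z=Y\tilde\alpha$ and $d=\tilde z-z$. These vectors are fixed by the projector $P=I-\one\one^T/m$. Write $K_{ij}=\ip{\phi_i}{\phi_j}$ and $\Phi u=\sum_iu_i\phi_i$, and define $\tilde\phi_i$ and $\tilde\Phi$ from $\tilde K$ in the same way. The ideal, cross-kernel and noisy weight vectors are
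\[
w=\Phi z,\qquad w_\times=\Phi\tilde z,\qquad \tilde w=\tilde\Phi\tilde z .
\]
Following \cite{gs}, the inverse squared margins are
\[
q_0=\gamma_0^{-2}=\|w\|^2,\qquad q_\times=\gamma_\times^{-2}=\|w_\times\|^2 .
\]
With $\varepsilon_\perp=\|P\Delta KP\|_2$ and $\kappa=\|PKP\|_2$, the \emph{a posteriori} and \emph{a priori} bounds of \cite{gs} read, for $\tau>0$,
\begin{align}
|q_\times-q_0|&\le B_q=\frac{\|K(z+\tilde z)\|_2}{\tau}\min\{\|P\Delta Kz\|_2,\|P\Delta K\tilde z\|_2\},\label{eq:old1}\\
|q_\times-q_0|&\le\frac{2mC^2\kappa\,\varepsilon_\perp}{\tau}.\label{eq:old2}
\end{align}

\subsection{QSVM Theory and Depolarising Noise}

For a QSVM on $N$ qubits, $\phi_i$ is a density matrix $\rho_i$ and the inner product is the Hilbert--Schmidt one. The single-qubit depolarising channel with error rate $0<p<3/4$ is
\[
\mathcal E(\rho)=(1-p)\rho+\tfrac p3(\sigma_x\rho\sigma_x+\sigma_y\rho\sigma_y+\sigma_z\rho\sigma_z).
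\]
The local channel $\mathcal E^{\otimes N}$ multiplies a Pauli string with $k$ non-identity factors by $s^k$, where $s=1-4p/3$.

An \emph{$L$-layer encoding} applies $L$ input-dependent unitaries to $|0\rangle^{\otimes N}$ to produce $\rho_i$. The noisy state $\tilde\phi_i=\tilde\rho_i$ is obtained by applying $\mathcal E^{\otimes N}$ after each of them.

\section{Optimal Cross-Kernel Stability Bounds}\label{sec:main}

The regularisation parameters enter our bounds through
\[
\Ct=\min\{C,1/\tau\},\qquad t=\tau\Ct\in[0,1],
\]
with $\Ct=C$ when $\tau=0$. For $\theta>0$, define
\[
\psi(\theta)=\max_{0\le r\le1}(\theta r-tr^2)=
\begin{cases}\theta^2/(4t),&\theta\le2t,\\ \theta-t,&\theta>2t,\end{cases}
\qquad
\Psi(\theta)=\frac{\theta}{\sqrt{\theta+t}}+\theta^2 .
\]
We will use the estimates
\begin{equation}\label{eq:elem}
\psi(\theta)\le\frac{\theta^2}{\theta+t}\le\theta,\qquad \theta\le\sqrt2\,\Psi(\theta).
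\end{equation}
The first follows from $\theta r-tr^2\le2\theta r-(\theta+t)r^2$ on $[0,1]$. For the second, consider $\theta\le1$ and $\theta\ge1$ separately.

As in \cite{gs}, we start from the first-order conditions of the two problems. Testing each against the solution of the other and adding gives
\begin{equation}\label{eq:vi}
d^T(\tilde K\tilde z-Kz)+\tau\|d\|_2^2\le0 .
\end{equation}
Testing instead against $0\in\mathcal A$ gives $\|w\|^2+\tau\|\alpha\|_2^2\le\one^T\alpha$, and likewise for $\tilde w$ and $\tilde\alpha$. For $\tau>0$, the points $0$, $\alpha$ and $\tilde\alpha$ therefore lie in the ball with centre $\one/(2\tau)$ and diameter $\sqrt m/\tau$. They also lie in a box of diameter $C\sqrt m$. Hence
\begin{equation}\label{eq:size}
\|z\|_2,\ \|\tilde z\|_2,\ \|d\|_2\le\Ct\sqrt m,\qquad \|w\|^2,\ \|\tilde w\|^2\le m\Ct .
\end{equation}

\subsection{Bounds for General Kernel Perturbations}

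\begin{theorem}\label{thm:add}
Let $C>0$, $\tau\ge0$ and $\varepsilon>0$, and write $\psi=\psi(\Ct\varepsilon)$.
\begin{enumerate}
\item[(i)] If $\varepsilon_\perp\le\varepsilon$, then
\begin{align}
|\gamma_\times^{-1}-\gamma_0^{-1}|&\le\|w_\times-w\|\le\sqrt{m\Ct\psi},\label{eq:add1}\\
|q_\times-q_0|&\le m\Ct\bigl(2\sqrt\psi+\psi\bigr).\label{eq:add2}
\end{align}
\item[(ii)] There is an absolute constant $c_1>0$ such that, for every $m\ge6$, some training set of at most $m$ samples and some PSD matrices with $\|\Delta K\|_2\le\varepsilon$ satisfy
\[
q_\times-q_0\ge c_1\,m\Ct\bigl(2\sqrt\psi+\psi\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\|d\|_2=r\Ct\sqrt m$, where $r\in[0,1]$ by \eqref{eq:size}. Since $\tilde K\tilde z-Kz=Kd+\Delta K\tilde z$, inequality \eqref{eq:vi} gives
\[
\|w_\times-w\|^2=d^TKd\le-d^TP\Delta KP\tilde z-\tau\|d\|_2^2\le m\Ct\bigl(\Ct\varepsilon r-tr^2\bigr)\le m\Ct\psi .
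\]
This proves \eqref{eq:add1}. Inequality \eqref{eq:add2} follows from \eqref{eq:size} and
\begin{equation}\label{eq:square}
|q_\times-q_0|\le2\|w\|\,\|w_\times-w\|+\|w_\times-w\|^2 .
\end{equation}
Part (ii) is proved in Appendix~\ref{app:planar}.
\end{proof}

For $C\tau\le1$ and $\varepsilon=\varepsilon_\perp\le2\tau$, inequality \eqref{eq:add2} gives
\[
|q_\times-q_0|\le\frac{3mC^{3/2}\varepsilon_\perp}{2\sqrt\tau}.
\]
The bound \eqref{eq:old2} is $\frac43\kappa\sqrt{C/\tau}$ times this one, and $\kappa$ grows linearly in $m$ for samples from a fixed non-degenerate distribution. As $\tau\to0$, our bound stays finite and becomes proportional to $\sqrt\varepsilon$ for small $\varepsilon$. Part (ii) shows that neither $1/\sqrt\tau$ nor $\sqrt\varepsilon$ can be improved.

The constant in \eqref{eq:add1} is exact. Take balanced labels, $\varepsilon\le\tau$, $K=\tau yy^T/m$, $\tilde K=(\tau-\varepsilon)yy^T/m$ and $C=1/(2\tau-\varepsilon)$. Then $\alpha=\one/(2\tau)$ and $\tilde\alpha=C\one$, and all three members of \eqref{eq:add1} equal $C\varepsilon\sqrt m/(2\sqrt\tau)$.

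Kernels estimated on hardware may be indefinite, and \cite{gs} requires the ridge to restore strong convexity. This is not needed here. If $\tilde K$ is merely symmetric and $\tilde\alpha$ is any first-order stationary point, then \eqref{eq:vi} and the box constraints still hold. Part (i) thus remains true with $\Ct$ and $t$ replaced by $C$ and $C\tau$.

The \emph{a posteriori} bound \eqref{eq:old1} can also be sharpened on every instance. For $\tau>0$, put $A=PKP+\tau I$, $\tilde A=P\tilde KP+\tau I$, $f=PK(z+\tilde z)$ and $\|u\|_A^2=u^TAu$. Inequality \eqref{eq:vi} says both that $\|d\|_A^2\le-d^T\Delta K\tilde z$ and that $\|d\|_{\tilde A}^2\le-d^T\Delta Kz$. Since $q_\times-q_0=d^Tf$ and $A,\tilde A\succeq\tau I$, the Cauchy--Schwarz inequality gives
\[
|q_\times-q_0|\le\min\bigl\{\|f\|_{A^{-1}}\|P\Delta K\tilde z\|_{A^{-1}},\ \|f\|_{\tilde A^{-1}}\|P\Delta Kz\|_{\tilde A^{-1}}\bigr\}\le B_q .
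\]

\subsection{Bounds for Relative Kernel Perturbations}

When the perturbation is controlled by the kernel itself, the dependence on $m$, $C$ and $\tau$ disappears. For $0<a\le b$, define
\[
T=\frac{4(1-ab)}{4-(a+b)^2},\qquad
\Gamma_-=\begin{cases}a^2,&a(a+b)\le2,\\T,&\text{otherwise},\end{cases}\qquad
\Gamma_+=\begin{cases}b^2,&b(a+b)\ge2,\\T,&\text{otherwise}.\end{cases}
\]
The value $T$ is only used when $a+b\ne2$.

\begin{theorem}\label{thm:rel}
If $a\,PKP\preceq P\tilde KP\preceq b\,PKP$, then
\[
\Gamma_-\,q_\times\le q_0\le\Gamma_+\,q_\times .
\]
For every fixed $C>0$ and $\tau\ge0$, the values of $\gamma_\times^2/\gamma_0^2=q_0/q_\times$ attained under this hypothesis are dense in $[\Gamma_-,\Gamma_+]$.
\end{theorem}

\begin{proof}
On $\one^\perp$, the form $\tilde K$ vanishes on the kernel of $\Phi$. Hence there is a self-adjoint operator $M$ on $\Phi(\one^\perp)$, with spectrum in $[a,b]$, such that $u^T\tilde Ku'=\ip{\Phi u}{M\Phi u'}$ for $u,u'\perp\one$. Write $v=w_\times$. Inequality \eqref{eq:vi} gives
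\[
\ip{v-w}{Mv-w}\le0,
\]
so $w$ lies in the ball that has the segment $[v,Mv]$ as a diameter.

If $v=0$, then $w=0$ and there is nothing to prove. Otherwise, rescale so that $\|v\|=1$, and set $\eta=\ip v{Mv}\in[a,b]$ and $c=(a+b)/2$. Then $\|w\|\in[r_-,r_+]$, where
\begin{equation}\label{eq:rpm}
r_\pm=\tfrac12\bigl(\|v+Mv\|\pm\|v-Mv\|\bigr),\qquad r_+r_-=\eta,\qquad r_+^2+r_-^2=1+\|Mv\|^2 .
\end{equation}
As in the usual proof of the Kantorovich inequality \cite{greub}, $(M-a)(b-M)\succeq0$ implies $\|Mv\|^2\le2c\eta-ab$. The ratio $\varrho=q_0/q_\times>0$ therefore satisfies
\begin{equation}\label{eq:F}
F(\varrho,\eta):=\varrho^2-(1+2c\eta-ab)\varrho+\eta^2\le(\varrho-r_-^2)(\varrho-r_+^2)\le0 .
\end{equation}
Appendix~\ref{app:rel} shows that $F(\varrho,\eta)\le0$ for some $\eta\in[a,b]$ exactly when $\varrho\in[\Gamma_-,\Gamma_+]$. The density statement is also proved there.
\end{proof}

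\subsection{Bound Application: Local Depolarising Noise}

\subsubsection{A Single Noisy Layer}

\begin{theorem}\label{thm:one}
Let $\tilde\rho_i=\mathcal E^{\otimes N}(\rho_i)$. For every training set with $q_\times>0$, every $C>0$ and every $\tau\ge0$,
\begin{equation}\label{eq:one}
s^{4N}\le\frac{\gamma_\times^2}{\gamma_0^2}\le1+\frac{(s^2-s^{2N})^2}{4-(s^2+s^{2N})^2}<\frac43 .
\end{equation}
In particular, $|q_\times-q_0|/q_0\le s^{-4N}-1$. For every fixed $N$, $p$, $C$ and $\tau$, the ratios attained by training sets of pure product states are dense in the interval given by the first two inequalities of \eqref{eq:one}.
\end{theorem}

\begin{proof}
For $u\perp\one$, the operator $\Phi u$ is traceless and $\tilde\Phi u=\mathcal E^{\otimes N}(\Phi u)$. Each of its Pauli components is multiplied by a number in $[s^N,s]$. Theorem~\ref{thm:rel} thus applies with $a=s^{2N}$ and $b=s^2$, for which $\Gamma_-=a^2$ and $\Gamma_+=T$.

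The interval of Theorem~\ref{thm:rel} is exact, so it can only grow when $b$ is raised to $1$. Hence $T\le4/(3+a)<4/3$. It follows that $(q_0-q_\times)/q_0\le(1-a)/4\le a^{-2}-1$, while $(q_\times-q_0)/q_0\le a^{-2}-1$ by the lower endpoint. The product states are constructed in Appendix~\ref{app:rel}.
\end{proof}

\subsubsection{Several Noisy Layers}

When noise acts between input-dependent layers, $\tilde\rho_i$ need not be a function of $\rho_i$, and the hypothesis of Theorem~\ref{thm:rel} can fail. The worst case is then governed by
\[
\xi=NLp\sqrt{2m\Ct}.
\]

\begin{theorem}\label{thm:multi}
Let $C>0$ and $\tau\ge0$.
\begin{enumerate}
\item[(i)] Every $L$-layer encoding and every training set of $m$ samples satisfy
\[
|q_\times-q_0|\le8\,m\Ct\left(\frac{\xi}{\sqrt{\xi+t}}+\xi^2\right)=8\,m\Ct\,\Psi(\xi).
\]
\item[(ii)] There are absolute constants $c_2,M_0>0$ with the following property. If $N,L\ge2$, $NLp\le1/2$, $m\ge12$ and $m\Ct\ge M_0$, then some $L$-layer encoding and some training set of at most $m$ samples satisfy
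\[
q_\times-q_0\ge c_2\,m\Ct\,\Psi(\xi).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
No Pauli error occurs with probability at least $1-NLp$, and any two states are within Hilbert--Schmidt distance $\sqrt2$. Hence $\|\tilde\rho_i-\rho_i\|\le\sqrt2NLp$, and $E=\tilde\Phi-\Phi$ satisfies $\|Eu\|\le\xi\Ct^{-1/2}\|u\|_2$.

Put $D=\|w_\times-w\|$ and $W=\sqrt{m\Ct}$, and write $\|d\|_2=r\Ct\sqrt m$. We have
\[
d^T\tilde K\tilde z=\ip{Ed}{\tilde w}+\ip{\Phi d}{w_\times+E\tilde z}.
\]
Inequalities \eqref{eq:vi} and \eqref{eq:size} therefore give
\[
D^2\le D\|E\tilde z\|+\|\tilde w\|\,\|Ed\|-\tau\|d\|_2^2\le\xi WD+W^2(\xi r-tr^2).
\]
Thus $D\le W(\xi+\sqrt{\psi(\xi)})$. By \eqref{eq:square} and \eqref{eq:elem},
\[
\frac{|q_\times-q_0|}{W^2}\le2\xi+2\sqrt{\psi(\xi)}+2\xi^2+2\psi(\xi)\le4\xi+2\Psi(\xi)\le8\Psi(\xi).
\]
Part (ii) is proved in Appendix~\ref{app:multi}.
\end{proof}

By \eqref{eq:size}, $m\Ct$ bounds $q_0$. In the range of part (ii), the worst-case deviation is negligible on this scale if and only if $NLp\sqrt{m\Ct}\to0$. Inserting the entrywise estimate $\varepsilon_\perp=O(NLpm)$ into Theorem~\ref{thm:add} would give only the stricter sufficient condition $NLp\,m\Ct\to0$.

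The circuits in part (ii) are built for the proof, but the quadratic growth in $m$ also occurs for an encoding in common use. Consider the two-qubit IQP layer \cite{havlicek}
\[
U(x)=\exp\!\Bigl[-\tfrac i2\bigl(x_1\,\sigma_z\otimes I+x_2\,I\otimes\sigma_z+x_1x_2\,\sigma_z\otimes\sigma_z\bigr)\Bigr]H^{\otimes2},
\qquad x\in[0,\pi]^2,
\]
where $H$ is the Hadamard gate. Encodings with one and two IQP layers on two qubits are simulated in \cite{gs}.

\begin{proposition}\label{prop:iqp}
Consider the encoding with two layers $U(x)$, and fix any $0<p<3/4$, $C>0$ and $\tau\ge0$. There are a constant $c_3>0$ and training sets with $m\to\infty$ on which $q_\times\ge c_3m^2$. On these sets, $\gamma_\times^2/\gamma_0^2=O(1/m)$.
\end{proposition}

The proof is given in Appendix~\ref{app:iqp}. With one layer, the same ratio is at least $s^8$ on every training set. Adding a second layer thus removes every positive lower bound that is uniform in the data.

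\section{Numerical Evaluation}\label{sec:num}

Our results do not rely on simulations. To indicate their size, Table~\ref{tab} evaluates Theorem~\ref{thm:one} for two qubits. The entries apply to every dataset and every choice of $C$ and $\tau$.

\begin{table}[h]
\centering
\caption{Exact worst-case values, rounded, for $N=2$ and one noisy layer.}\label{tab}
\begin{tabular}{cccc}
\toprule
$p$ & $\inf\gamma_\times^2/\gamma_0^2$ & $\sup\gamma_\times^2/\gamma_0^2$ & $\sup|q_\times-q_0|/q_0$\\
\midrule
0.01 & 0.898 & 1.0022 & 0.113\\
0.05 & 0.576 & 1.0094 & 0.737\\
0.10 & 0.318 & 1.0154 & 2.14\\
0.25 & 0.039 & 1.0170 & 24.6\\
\bottomrule
\end{tabular}
\end{table}

The bound can also be used to test a noise model. The largest relative deviation measured on hardware in \cite{gs} is $3.84$, for two qubits and one layer. By Theorem~\ref{thm:one}, local depolarising noise alone cannot produce this value on any dataset unless $p>0.13$.

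\section{Conclusion}\label{sec:concl}

We have determined how far kernel perturbations can move the cross-kernel margin. The answer is exact for relative perturbations and for one layer of local depolarising noise. It is tight up to absolute constants for general perturbations and for several noisy layers. None of the bounds needs a ridge or a trained classifier.

These are worst-case statements. The extremal training sets contain repeated inputs, the extremal circuits of Theorem~\ref{thm:multi} use different unitaries in different layers, and the constants $c_1$, $c_2$ and $M_0$ have not been optimised. The exact constants, and the typical deviation for a fixed encoding and data distribution, remain open.

\appendix

\section{Derivation of the General Lower Bound}\label{app:planar}

The lower bounds in Theorems~\ref{thm:add}--\ref{thm:multi} all come from configurations in the plane. Let $\bar C=C/\Ct\ge1$. A \emph{planar pair} consists of points $x_j,\tilde x_j\in\mathbb R^2$ and multipliers $\beta_j,\tilde\beta_j\in(0,\bar C]$, for $1\le j\le J$, that satisfy the following conditions. With $u=\sum_j\beta_jx_j$,
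\begin{equation}\label{eq:kkt}
\ip u{x_j}+t\beta_j\le1,\quad\text{with equality unless }\beta_j=\bar C,
\end{equation}
and the same holds for $\tilde x_j$, $\tilde\beta_j$ and $\tilde u=\sum_j\tilde\beta_j\tilde x_j$. We write $v=\sum_j\tilde\beta_jx_j$.

\begin{lemma}\label{lem:embed}
Take a planar pair and an integer $n\ge1$, and put $\lambda=(2n\Ct)^{-1/2}$. Consider $2J$ groups of $n$ samples, indexed by $j$ and by the label $y=\pm1$. Suppose that sample $i$ in group $(j,y)$ has
\[
\phi_i=y\lambda\,\iota(x_j)+r_i,\qquad \tilde\phi_i=y\lambda\,\tilde\iota(\tilde x_j)+\tilde r_i,
\]
where $\iota$ and $\tilde\iota$ are linear isometries on $\mathbb R^2$. Suppose that the $r_i$ are orthogonal to the range of $\iota$ and have the same mean in every group, and likewise for $\tilde r_i$ and $\tilde\iota$. Then $\alpha_i=\Ct\beta_j$ and $\tilde\alpha_i=\Ct\tilde\beta_j$ are dual solutions, and
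\[
q_0=2n\Ct|u|^2,\qquad q_\times=2n\Ct|v|^2 .
\]
\end{lemma}

\begin{proof}
The two labels contribute equally, so $\alpha\in\mathcal A$ and the residuals $r_i$ cancel in $w$ and $w_\times$. Thus $w=2n\Ct\lambda\,\iota(u)$ and $w_\times=2n\Ct\lambda\,\iota(v)$. The $i$-th partial derivative of the objective \eqref{eq:dual} at $\alpha$ is $\ip u{x_j}+t\beta_j-1$. By \eqref{eq:kkt}, $\alpha$ minimises this convex objective over $[0,C]^{2nJ}$, and hence over $\mathcal A$. The argument for $\tilde\alpha$ is identical.
\end{proof}

\begin{lemma}\label{lem:pair}
For every $\delta>0$, there is a planar pair with $J\le3$ such that
\[
|x_j|\le4+\delta,\qquad|\tilde x_j-x_j|\le\delta,\qquad|v|^2-|u|^2\ge\Psi(\delta)/40 .
\]
The Gram matrices of $(x_j)$ and $(\tilde x_j)$ differ by at most $14\delta+3\delta^2$ in spectral norm.
\end{lemma}

\begin{proof}
\emph{Case 1: $\delta>1$ or $C\tau>1$.} Here $\delta+t\ge1$, so $\Psi(\delta)\le\delta+\delta^2$. Take $J=1$ and
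\[
x_1=(1+\delta,0),\qquad\tilde x_1=(1,0),\qquad\beta_1=\frac1{(1+\delta)^2+t},\qquad\tilde\beta_1=\frac1{1+t}.
\]
Both conditions \eqref{eq:kkt} hold with equality. Since $t\le1$, we have $\tilde\beta_1\ge1/2$ and
\[
\frac{\beta_1}{\tilde\beta_1}\le\frac2{(1+\delta)^2+1}\le\frac1{1+\delta}.
\]
Hence $|v|^2-|u|^2\ge(2\delta+\delta^2)/4$. The Gram matrices differ by $2\delta+\delta^2$.

\emph{Case 2: $\delta\le1$ and $C\tau\le1$.} Here $\bar C=1$. Set
\[
g=\sqrt{(\delta+t)/2}\le1,\qquad h=\frac{\delta}{40g^2}\le\frac1{20},\qquad\omega=\frac{2-t}4\in\bigl[\tfrac14,\tfrac12\bigr],
\]
and take
\begin{gather*}
x_1=(2-g,\,g),\qquad x_2=(2+g,\,-g),\qquad x_3=(\omega-2,\,\omega),\\
\beta=\bigl(\tfrac12,\tfrac12,1\bigr),\qquad\tilde\beta=\bigl(\tfrac12+h(2+g),\ \tfrac12-h(2-g),\ 1\bigr).
\end{gather*}
Then $u=(\omega,\omega)$, $v=(\omega,\omega+4hg)$ and $\tilde\beta_1,\tilde\beta_2\in[0.4,0.65]$. The ideal conditions hold because $\ip u{x_1}=\ip u{x_2}=1-t/2$ and $\ip u{x_3}<0$.

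For $j=1,2$, let $e_j=\ip v{x_j}+t\tilde\beta_j-1$. Explicitly,
\[
e_1=4hg^2+th(2+g),\qquad e_2=-4hg^2-th(2-g).
\]
Since $t\le2g^2$, we have $|e_j|\le10hg^2=\delta/4$. Define
\[
\tilde x_j=x_j-\Bigl(\frac{e_j}\omega,0\Bigr)\quad(j=1,2),\qquad
\tilde x_3=x_3+\Bigl(\frac{\tilde\beta_1e_1+\tilde\beta_2e_2}\omega,0\Bigr).
\]
The first two points move by at most $\delta$. The third moves by at most $0.65\,\delta$, because $e_1$ and $e_2$ have opposite signs. By construction, $\tilde u=v$ and the noisy conditions hold with equality for $j=1,2$. The third condition holds because
\[
\ip v{\tilde x_3}\le\omega(2\omega-2+0.65+4hg)<0 .
\]
Finally, since $\delta^2\le\sqrt2\,\delta/\sqrt{\delta+t}$,
\[
|v|^2-|u|^2\ge8\omega hg\ge2hg\ge\frac{\delta}{15\sqrt{\delta+t}}\ge\frac{\Psi(\delta)}{40}.
\]
As $\sum_j|x_j|^2\le16$, the Gram matrices differ by at most $8\sqrt3\,\delta+3\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}(ii)]
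Put $\theta=\Ct\varepsilon$ and choose $\delta>0$ with $14\delta+3\delta^2=\theta$. Apply Lemma~\ref{lem:embed} to the pair of Lemma~\ref{lem:pair}, with zero residuals and $n=\lfloor m/6\rfloor$. There are at most $m$ samples, and $2n\ge m/6$. The norm $\|\Delta K\|_2$ is $2n\lambda^2=1/\Ct$ times the distance between the planar Gram matrices, so it is at most $\varepsilon$. Moreover, $q_\times-q_0\ge m\Ct\Psi(\delta)/240$.

By \eqref{eq:elem},
\[
\psi(\theta)\le\theta\le23\Psi(\delta),\qquad
\sqrt{\psi(\theta)}\le\frac{14\delta}{\sqrt{\delta+t}}+\sqrt3\,\delta\le17\Psi(\delta).
\]
Thus $2\sqrt\psi+\psi\le57\Psi(\delta)$, which proves the claim.
\end{proof}

\section{Derivation of the Exact Range}\label{app:rel}

\subsection{The Endpoints}

For $\varrho>0$, let $G(\varrho)=\min_{\eta\in[a,b]}F(\varrho,\eta)/\varrho$. This function is convex, since $\eta^2/\varrho$ is jointly convex. The minimum is attained at the point of $[a,b]$ nearest to $c\varrho$, and
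\begin{gather*}
F(\varrho,a)=(\varrho-1)(\varrho-a^2),\qquad F(\varrho,b)=(\varrho-1)(\varrho-b^2),\\
F(\varrho,c\varrho)=\varrho\bigl[(1-c^2)\varrho-(1-ab)\bigr].
\end{gather*}
If $a=b$, then $\{G\le0\}$ is the interval between $1$ and $a^2$, as claimed. If $a<b$, then $G(1)=ab-c^2<0$, so it suffices to find one zero of $G$ on each side of $1$. Note that $T=(1-ab)/(1-c^2)$ and $b-c=c-a>0$.

\begin{itemize}
\item If $bc\ge1$, then $b^2>1$ and $cb^2\ge b$, so $G(b^2)=0$.
\item If $bc<1$, then $c<1$ and $T>1$. The inequality $cT\le b$ is equivalent to $bc(c-a)\le b-c$, which holds. Hence $cT\in[a,b]$ and $G(T)=0$.
\item If $ac\le1$, then $a^2<1$ and $ca^2\le a$, so $G(a^2)=0$.
\item If $ac>1$, then $c>1$ and $0<T<1$. The inequality $cT\ge a$ is equivalent to $ac(b-c)\ge c-a$, which holds. Hence $cT\in[a,b]$ and $G(T)=0$.
\end{itemize}

Therefore $\{G\le0\}=[\Gamma_-,\Gamma_+]$.

\subsection{Density in Theorem~\ref{thm:rel}}

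The case $a=b=1$ is trivial. Otherwise, it suffices to approximate each $\varrho\in[\Gamma_-,\Gamma_+]$ with $\varrho\ne1$. Choose $\eta\in[a,b]$ with $F(\varrho,\eta)\le0$. Let $M=\mathrm{diag}(a,b)$, and let $v_*\in\mathbb R^2$ be a unit vector with $\ip{v_*}{Mv_*}=\eta$.

Since $(M-a)(b-M)=0$, the first inequality in \eqref{eq:F} is an equality. Hence $\sqrt\varrho\in[r_-,r_+]$, and the circle with diameter $[v_*,Mv_*]$ contains a point $u_*$ with $|u_*|^2=\varrho$. This circle is non-degenerate because $\varrho\ne1$. On it,
\[
g:=\ip{u_*}{v_*-u_*}=\ip{Mv_*}{v_*-u_*}.
\]
The set where $g=0$ is the circle with diameter $[0,v_*]$, which meets ours in at most two points. After an arbitrarily small change of $\varrho$, we may therefore assume that $g\ne0$.

Put $x_*=(v_*-u_*)/g$, so that $\ip{u_*}{x_*}=\ip{Mv_*}{x_*}=1$. For $A>|g|$, put $x_0=(u_*-Ax_*)/\bar C$. Fix $A$ so large that both $\ip{u_*}{x_0}$ and $\ip{Mv_*}{x_0}$ are less than $1-t\bar C$.

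Take one copy of $x_0$ and $k$ copies of $x_*$, with perturbed points $\tilde x=M^{1/2}x$. Give $x_0$ the multiplier $\bar C$ in both problems. Give each copy of $x_*$ the multipliers $A_k/k$ and $\tilde A_k/k$, where
\[
A_k=\frac{A|x_*|^2}{|x_*|^2+t/k},\qquad
\tilde A_k=\frac{(A+g)\ip{x_*}{Mx_*}}{\ip{x_*}{Mx_*}+t/k}.
\]
Then
\[
u=u_*+(A_k-A)x_*,\qquad v=v_*+(\tilde A_k-A-g)x_*,\qquad\tilde u=M^{1/2}v,
\]
and both conditions \eqref{eq:kkt} hold with equality at $x_*$. As $k\to\infty$, we have $u\to u_*$ and $v\to v_*$. For large $k$, the conditions at $x_0$ therefore hold and all multipliers lie in $(0,\bar C]$.

Lemma~\ref{lem:embed} with zero residuals now gives kernels with $aK\preceq\tilde K\preceq bK$ and $q_0/q_\times=|u|^2/|v|^2\to\varrho$. \qed

\subsection{Density in Theorem~\ref{thm:one}}

Use the planar pairs just constructed, with $M^{1/2}=\mathrm{diag}(s^N,s)$. Let
\[
\iota(\zeta)=\tilde\iota(\zeta)=2^{-N/2}\bigl(\zeta_1\,\sigma_x^{\otimes N}+\zeta_2\,\sigma_z\otimes I^{\otimes(N-1)}\bigr).
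\]
For $|\zeta|\le1$, consider the following $2^N$ pure product states. Qubits $2,\dots,N$ are eigenstates of $\sigma_x$ with arbitrary eigenvalues $\epsilon_2,\dots,\epsilon_N$, and the first qubit has Bloch vector
\[
\bigl(\epsilon_2\cdots\epsilon_N\,\zeta_1,\ \pm\sqrt{1-|\zeta|^2},\ \zeta_2\bigr).
\]
Each state has the projection $2^{-N/2}\iota(\zeta)$ onto the range of $\iota$, and the remaining components average to $I/2^N$. The noise replaces $\zeta$ by $M^{1/2}\zeta$ and preserves both properties.

Let $n$ be a multiple of $2^N$ large enough that $2^{N/2}\lambda|x_j|\le1$ for all $j$. Fill group $(j,y)$ with equally many copies of these states, for $\zeta=2^{N/2}y\lambda x_j$. Lemma~\ref{lem:embed} gives $q_0/q_\times=|u|^2/|v|^2$. \qed

\section{Derivation of the Multi-Layer Lower Bound}\label{app:multi}

The idea is to store one qubit in a repetition code \cite{nc} between the first and last layers. The choice of encoding basis does not affect the ideal output, but it steers the displacement caused by the noise.

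\begin{lemma}\label{lem:steer}
Let $N,L\ge2$ and $NLp\le1/2$. There are numbers $\mu,\nu\in(0,1]$ with
\[
\nu\ge NLp/18,\qquad1-\mu\le24\nu,
\]
linear isometries $\iota,\tilde\iota$ on $\mathbb R^2$, and operators $r,\tilde r$ with the following property. For all $x,e$ in the closed unit disc, there are two $L$-layer circuits whose ideal and noisy outputs are
\[
2^{-1/2}\iota(x)+r\pm r',\qquad2^{-1/2}\tilde\iota(\mu x+\nu e)+\tilde r\pm\tilde r'.
\]
Here $r,r'$ are orthogonal to the range of $\iota$, and $\tilde r,\tilde r'$ to the range of $\tilde\iota$.
\end{lemma}

\begin{proof}
Identify $\mathbb R^2$ with the $(\sigma_x,\sigma_z)$ plane of Bloch space. Choose unit vectors $\mathbf n,\mathbf e\in\mathbb R^3$ that project to $x$ and $e$. Let $\mathbf k$ be a unit vector parallel to $\mathbf n+\mathbf e$, or orthogonal to $\mathbf n$ if this sum vanishes. Then $(\mathbf n\cdot\mathbf k)\mathbf k=(\mathbf n+\mathbf e)/2$. Let $V$ be a single-qubit unitary that rotates $\mathbf k$ to the $z$-axis.

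The circuit is as follows.
\begin{itemize}
\item The first layer prepares qubit $1$ with Bloch vector $\mathbf n$, applies $V$, and applies a CNOT from qubit $1$ to every other qubit.
\item The middle layers, if any, are the identity.
\item The last layer repeats the CNOTs. It then applies $V^{-1}$ to qubit $1$ if all other qubits are $0$, and otherwise applies a fixed rotation taking the $z$-axis to the $y$-axis.
\end{itemize}
The ideal output is $\frac12(I+\mathbf n\cdot\boldsymbol\sigma)\otimes\Pi$, where $\Pi=|0\rangle\langle0|^{\otimes(N-1)}$. We take $\iota(x)=2^{-1/2}(x_1\sigma_x+x_2\sigma_z)\otimes\Pi$.

Put $s_*=s^{L-1}$. The first $L-1$ noise layers multiply $|0\cdots0\rangle\langle1\cdots1|$ by $s_*^N$. On diagonal operators, they act as independent bit flips of probability $(1-s_*)/2$. After the second round of CNOTs, the state is therefore block diagonal in the values of qubits $2,\dots,N$. The trace of each block depends only on the flips, and not on $x$ or $e$. Every block other than the all-zero block is diagonal.

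In the all-zero block, the $\sigma_x$ and $\sigma_y$ components have been multiplied by $s_*^N$, and the $\sigma_z$ component by
\[
A=\Bigl(\frac{1+s_*}2\Bigr)^N-\Bigl(\frac{1-s_*}2\Bigr)^N .
\]
After the controlled rotation, this block has the unnormalised Bloch vector $s_*^N\mathbf n+(A-s_*^N)(\mathbf n+\mathbf e)/2$. The Bloch vectors of the other blocks lie along the $y$-axis. The state is thus
\[
\tfrac12(x_1'\sigma_x+x_2'\sigma_z)\otimes\Pi+I\otimes G_0+\sigma_y\otimes G_1,
\qquad x'=\frac{A+s_*^N}2\,x+\frac{A-s_*^N}2\,e,
\]
where $G_0$ and $G_1$ are real and diagonal, and $G_0$ is independent of $x$ and $e$.

The last noise layer preserves this form. It replaces $\Pi$ by $\tilde\Pi=s\,\mathcal E^{\otimes(N-1)}(\Pi)$, whose norm is
\[
\chi=s\bigl((1+s^2)/2\bigr)^{(N-1)/2}\in[s^N,1].
\]
We take
\[
\tilde\iota(x)=2^{-1/2}(x_1\sigma_x+x_2\sigma_z)\otimes\tilde\Pi/\chi,\qquad
\mu=\chi\,\frac{A+s_*^N}2,\qquad\nu=\chi\,\frac{A-s_*^N}2 .
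\]
The second circuit is the complex conjugate of the first. Conjugation commutes with the noise and changes only the sign of the $\sigma_y$ terms, which are $r'$ and $\tilde r'$.

It remains to estimate $\mu$ and $\nu$. Since $(\frac{1+s_*}2)^2=s_*+(\frac{1-s_*}2)^2$ and $N\ge2$, we have $A\ge s_*^{N/2}$. Hence $\mu\ge s^{NL}\ge1-\frac43NLp\ge\frac13$, and
\[
\nu\ge\tfrac12s^{NL}\bigl(s_*^{-N/2}-1\bigr)\ge\frac16\cdot\frac{N(L-1)}2\cdot\frac{4p}3\ge\frac{NLp}{18}.
\]
These inequalities also give $1-\mu\le24\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}(ii)]
Let $n=2\lfloor m/12\rfloor\ge m/12$ and $\Lambda=\sqrt2\lambda=(n\Ct)^{-1/2}$. With $M_0=12\cdot192^2$, we have $\Lambda\le1/192$. Take the planar pair of Lemma~\ref{lem:pair} with $\delta=\xi/360$, and note that
\[
\frac{\nu}{4\Lambda}\ge\frac{NLp}{72}\sqrt{\frac{m\Ct}{12}}=\frac{\xi}{72\sqrt{24}}\ge\delta .
\]
For group $(j,y)$, set $x=y\Lambda x_j$ and $e=y\Lambda(\tilde x_j-\mu x_j)/\nu$. Then
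\[
|x|\le4\Lambda+\frac\nu4\le1,\qquad
|e|\le\frac\Lambda\nu\bigl(2\delta+4(1-\mu)\bigr)\le\frac12+96\Lambda\le1,
\]
and $\mu x+\nu e=y\Lambda\tilde x_j$. Fill the group with $n/2$ copies of each of the two circuits from Lemma~\ref{lem:steer}. There are at most $6n\le m$ samples, and Lemma~\ref{lem:embed} gives
\[
q_\times-q_0\ge\frac{2n\Ct\,\Psi(\delta)}{40}\ge\frac{m\Ct\,\Psi(\xi)}{240\cdot360^2}.\qedhere
\]
\end{proof}

\section{Derivation for the Two-Layer IQP Encoding}\label{app:iqp}

We first show that the ideal state is not a linear function of the noisy state. Restrict to the inputs $x=(\vartheta,\pi)$, and put $\varphi=\pi\vartheta$ and $\sigma_\pm=\sigma_x\pm i\sigma_y$. Every expectation value is a finite combination of the functions $e^{i(j\vartheta+l\varphi)}$ with $j,l\in\mathbb Z$. These functions are linearly independent on $[0,\pi]$ because $\pi$ is irrational. We compare the terms with $j=2$.

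The last noise layer only transforms the observable, so it does not enlarge the span of the noisy expectation values and may be omitted. Each unitary layer changes $j$ by at most one. A term with $j=2$ therefore arises only from an observable $\sigma_+\otimes O$, and we may take $O\in\{I\pm\sigma_z,\sigma_\pm\}$.

Conjugation by the diagonal part of $U$ multiplies $\sigma_+\otimes(I\pm\sigma_z)$ by $e^{i(\vartheta\pm\varphi)}$, and $\sigma_+\otimes\sigma_\pm$ by $-e^{i\vartheta}$. The Hadamard gate maps $\sigma_+$ to $\sigma_z+(\sigma_--\sigma_+)/2$. On the first qubit, only the term $-\sigma_+/2$ contributes to $j=2$. In the noisy state after the first layer,
\begin{align*}
\langle\sigma_+\otimes I\rangle&=se^{i\vartheta}\cos\varphi,&
\langle\sigma_+\otimes\sigma_x\rangle&=-s^2e^{i\vartheta},\\
\langle\sigma_+\otimes\sigma_y\rangle&=0,&
\langle\sigma_+\otimes\sigma_z\rangle&=is^2e^{i\vartheta}\sin\varphi .
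\end{align*}
The coefficient of $e^{2i\vartheta}$ in any noisy expectation value thus lies in the span of
\[
e^{i\varphi}(\cos\varphi-s),\qquad e^{-i\varphi}(\cos\varphi+s),\qquad\sin\varphi .
\]
Setting $s=1$ shows that $e^{i\varphi}(\cos\varphi-1)$ is such a coefficient for the ideal circuit. If it were in this span, the frequencies $2$ and $-2$ would force the first two coefficients to be $1$ and $0$. The remainder $(s-1)e^{i\varphi}$ would then be a multiple of $\sin\varphi$, which is false for $s<1$.

No linear map therefore sends $\tilde\rho(x)$ to $\rho(x)$ for all $x$. It follows that there are inputs $x^{(1)},\dots,x^{(J)}$ and non-zero real numbers $\zeta_j$ with
\[
\sum_j\zeta_j\,\tilde\rho(x^{(j)})=0,\qquad S:=\sum_j\zeta_j\,\rho(x^{(j)})\ne0 .
\]
Taking the trace of the first equation gives $\sum_j\zeta_j=0$.

For $n\ge1$, form a training set with $n_j=\lceil n|\zeta_j|\rceil$ copies of $x^{(j)}$, labelled by the sign of $\zeta_j$. The multipliers $\alpha_i^\circ=\Ct n|\zeta_j|/n_j$ are feasible and have zero noisy weight vector.

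Let $g(\beta)=\beta-\tau\beta^2/2$. Since $g'\le1$ on $[0,C]$, we have $\sum_i[g(\Ct)-g(\alpha_i^\circ)]\le J\Ct$. Considering $C\tau\le1$ and $C\tau>1$ separately shows that
\[
g(\Ct)-g(\beta)\ge\frac{(\beta-\Ct)^2}{2\Ct}\qquad\text{for }\beta\in[0,C].
\]
The noisy objective at $\tilde\alpha$ is $\frac12\|\tilde w\|^2-\sum_ig(\tilde\alpha_i)$, and it is no larger than its value at $\alpha^\circ$. Hence $\|\tilde\alpha-\Ct\one\|_2^2\le2J\Ct^2$, and
\[
\|w_\times-n\Ct S\|\le\Ct\sqrt{2Jm}+J\Ct .
\]
Since $m\sim n\sum_j|\zeta_j|$, we obtain $q_\times\ge c_3m^2$ for large $n$. Together with $q_0\le m\Ct$ from \eqref{eq:size}, this proves Proposition~\ref{prop:iqp}. \qed

\end{document}
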